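# A Short Proof for Incremental Sparse Binary Vector Similarity Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one bit of a binary vector $x$ changes, how much work is needed to keep track of the entries of $Ax$ that reach a threshold? For a binary matrix with $m$ rows, and rows and queries with at most $k$ ones, Levchenko, Ma, Xiao, and Zhang obtain amortized time $O(1+k\bar c\lg m)$, where $\bar c$ is the average number of ones in the columns whose bits change. Their algorithm maintains a pruned sum of binary trees. We prove the stronger bound $O(1+k\bar c)$ by retesting the rows that meet the changed column. The argument uses neither trees nor stored counters. We also give a short proof of the original bound for the tree algorithm itself. All of these bounds are for maintaining the answer, and exclude printing it.

## 1 Introduction

Which recipes in a cookbook use at least five of the ingredients in our kitchen? Suppose that we made a list of them yesterday, and today we run out of eggs. There is no need to read the book again. We look up "eggs" in the index, check the recipes named there, and leave the rest of the list alone. When we buy more eggs, we do exactly the same thing.

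This procedure is already fast enough to prove the main theorem of Levchenko, Ma, Xiao, and Zhang [6] on incremental similarity search.

### 1.1 Problem Description

Fix a threshold $t\ge1$ and a binary $m\times n$ matrix $A$, with $m\ge 2$ and at most $k$ ones in each row. The *answer* to a query $x\in\{0,1\}^n$ is the set $\{i \mid A_ix\ge t\}$. After pre-processing $A$, we receive queries
$$\vec 0=v_0,v_1,\ldots,v_\ell,$$
each with at most $k$ ones. Each query is obtained from the previous one by flipping a specified bit. Let $b_j$ count the flips of bit $j$, let $c_j$ count the ones in column $j$, and put
$$\bar c=\frac1\ell\sum_{j=1}^n b_jc_j .$$

The main theorem of [6] (Theorem 8 there, with correctness given by Theorems 4 and 5) says that the exact answer can be maintained deterministically in amortized time
$$O(1+k\bar c\lg m)$$
per query. The additive constant is left implicit in [6]. It is needed because a flip takes time even when its column is empty. Word operations and access to a column by its index take constant time. As in [6], the answer is held in a data structure, and printing it is not charged to the update.

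We prove this theorem without the factor $\lg m$ (Theorems 1 and 2). The theorem can also be read as a statement about the particular tree algorithm of [6], so we prove that statement too (Theorem 4).

### 1.2 Other Applications

The applications proposed in [6] include document comparison, spam filtering, and intrusion detection. There, a query can record the features in a window sliding over a text. Each step of the window causes a constant number of flips, so the bounds below apply to it.

### 1.3 Related Work

The proof in [6] represents each column as a *simple tree* and combines the columns selected by the query into a *composite tree*. It shows that pruning this tree loses no match, that updating it agrees with rebuilding it, and that an update visits few nodes. Our main proof needs none of these steps. It retains only the final summation over flips.

The idea that replaces them is standard. Local search solvers for satisfiability, such as WalkSAT, keep a list of unsatisfied clauses and revisit only the clauses containing a flipped variable (see [8, 10] for implementations). In similarity search, inverted lists are commonly combined with one counter per row, as in the ScanCount algorithm of Li, Lu, and Lu [7]; see also Kaser and Lemire [4]. Counters are updated under a sliding window by Navarro [9] and in QUASAR [2]. Kopelowitz, Krauthgamer, Porat, and Solomon [5] support access to the entries of $Ax$ when both $A$ and $x$ change.

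We know of no other written proof of the theorem of [6], but counters readily give one. We regard that proof as folklore and record it in Section 4.2. Our main proof drops the counters as well, leaving the query and its answer as the only changing state. This is a modest further simplification: it removes one invariant and costs a factor of $k$, which the theorem allows. We claim no new algorithmic technique.

To analyze the original algorithm, we view its $n$ trees of bits as a single tree of vectors, each the disjunction of its children. Such aggregation appears in the work of Baboescu and Varghese [1] and in the Bloofi index of Crainiceanu and Lemire [3].

### 1.4 Organization

Sections 2 and 3 contain the algorithm and the whole of the main proof. Section 4 treats the tree algorithm, counters, and weights, and Section 5 closes with a limitation. No proof relies on a cited result.

## 2 The Algorithm

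### 2.1 Notation

Each row $A_i$ is given as a list of its non-zero positions. Let $C_j=\{i\mid A_{ij}\ne0\}$, so that $|C_j|=c_j$.

We store the current query $x$ as a bit array, together with a set $R$ of rows. The set is a doubly linked list with a reserved cell and a membership flag for every row. Inserting or deleting a given row takes constant time, and a redundant insertion or deletion does nothing. Listing $R$ takes time $O(1+|R|)$.

### 2.2 Pre-Processing

Build the lists $C_1,\ldots,C_n$ in one pass over the rows. Set $x=\vec0$ and $R=\emptyset$, which is the correct answer because $t\ge1$. This takes $O(n+km)$ time and space.

### 2.3 Answering Queries

We decide whether a row belongs to the answer straight from the definition.

```
    Algorithm Test(i):
1       If A_i x ≥ t, then insert i into R, else delete i from R.
```

This takes time $O(k)$, since $A_ix$ is a sum of at most $k$ bits of $x$. An isolated query can therefore be answered in time $O(km)$ by testing every row.

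### 2.4 Incremental Construction

When bit $j$ changes, in either direction, we test only the rows in $C_j$.

```
    Algorithm Flip(j):
1       x_j ← 1 − x_j,
2       For each i in C_j, do Test(i).
```

**Theorem 1.** *If $R$ is the answer to the current query before a call to* Flip, *then it is the answer to the new query afterward.*

*Proof.* A row in $C_j$ is tested against the new query. Any other row has $A_{ij}=0$, so neither $A_ix$ nor the membership of $i$ in $R$ changes. □

## 3 Analysis

The main theorem now follows by adding up the costs of the flips.

**Theorem 2.** *In the setting of Section 1.1,* Flip$(j)$ *takes worst-case time $O(1+kc_j)$. The amortized cost per query is*
$$O(1+k\bar c)=O\Big(1+\frac k\ell\sum_{j=1}^n b_jc_j\Big).$$

*Proof.* Flip$(j)$ changes one bit and performs $c_j$ tests, each costing $O(k)$. It is called $b_j$ times, and $\sum_j b_j=\ell$. The total cost is thus $O(\ell+k\sum_j b_jc_j)$. □

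This completes the proof of the bound of [6]. The two special cases considered there have a common form.

**Corollary 3.** *Let $0<\gamma\le1$. Suppose that $b_j\le \ell/(\gamma n)$ for all $j$, or that $c_j\le km/(\gamma n)$ for all $j$. Then $\bar c\le km/(\gamma n)$, and the amortized cost per query is*
$$O\Big(1+\frac{mk^2}{\gamma n}\Big).$$

*Proof.* In the first case use $\sum_jc_j\le km$, and in the second use $\sum_jb_j=\ell$. □

Taking $\gamma=1$ covers the uniform case [6, Corollary 9]. In the skewed case [6, Corollary 10], we have $\gamma\le\frac12$, and each $b_j$ equals $\ell/(2\gamma n)$ or $\ell/(2(1-\gamma)n)$. The first hypothesis therefore holds.

## 4 Extensions

### 4.1 The Composite Tree

The algorithm of [6] can be understood as retesting the rows of a larger matrix. As in that paper, let $m$ be a power of two, padding with zero rows if necessary. Place the rows of $A$ at the leaves of a complete binary tree. For each node $u$, let $B_u$ be the bitwise OR of the rows at or below $u$. Then, coordinate by coordinate,
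$$B_v\le B_u\quad\text{whenever $v$ is below $u$.}\tag{$*$}$$

The simple tree $S_j$ gives node $u$ the weight $B_{uj}$, so it is column $j$ of the matrix $B$. The composite tree is the answer to the query $x$ for this matrix:
$$T(x)=\{u\mid B_ux\ge t\},\qquad\text{where $u$ has weight }B_ux .$$
By $(*)$, this set contains all ancestors of its members. Hence it is exactly the tree obtained by descending from the root and stopping at weights below $t$, which is how [6] constructs it. Since $B$ and $A$ agree at the leaves, the members of $T(x)$ at depth $\lg m$ are the answer for $A$.

Suppose that flipping bit $j$ turns $x$ into $x'$. Write $T_u$ for the possibly empty part of a tree $T$ at and below $u$. We call the following procedure with $T=T(x)$ and $u$ the root.

```
    Algorithm Update(T, u):
1       If B_uj = 0, then return T,
2       w ← B_u x′,
3       If w < t, then return the empty tree,
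4       Return a node of weight w with subtree Update(T_v, v)
            for each child v of u.
```

Here $u$ is represented by pointers to its copies in the simple trees selected by $x$ or $x'$. There are at most $k$ of these, because one support contains the other. The pointers to their roots are kept in a linked list between queries, in the same way as $R$. When $x'_j=1$, Update is the procedure Add of [6]. When $x'_j=0$, it supplies the procedure Rem, whose code is omitted there.

**Theorem 4.** *In the setting of Section 1.1,* Update *turns $T(x)$ into $T(x')$ in time $O(1+kc_j\lg m)$. Its amortized cost per query is $O(1+k\bar c\lg m)$.*

*Proof.* We show by induction on the height of $u$ that Update$(T(x)_u,u)$ returns $T(x')_u$. If line 1 returns, then by $(*)$ no weight at or below $u$ depends on bit $j$. If line 3 returns, then by $(*)$ every new weight at or below $u$ is less than $t$. Otherwise $u$ receives its correct weight, and its subtrees, if any, are correct by induction.

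A call that stops at line 1 takes constant time. Any other call has $B_{uj}=1$ and does $O(k)$ work of its own, including setting up at most two further calls. Each node is called at most once. Nodes on the same level cover disjoint sets of rows, so at most $c_j$ of them have $B_{uj}=1$. There are $1+\lg m$ levels, which gives the first bound. Multiplying by $b_j$, summing over $j$, and dividing by $\ell$ gives the second. □

The count of nodes is essentially Lemma 7 of [6]. In these terms, the factor $\lg m$ is the growth of a column in passing from $A$ to $B$, and the factor $k$ is the cost of one test.

### 4.2 Counters and Weights

The standard counter technique removes the factor $k$ from Theorem 2. Store also the vector $y=Ax$, initially zero. When $x_j$ changes by $\delta=\pm1$, the product $Ax$ changes by $\delta$ times column $j$. Adding $\delta$ to $y_i$ for each $i\in C_j$ therefore restores $y=Ax$. Each test can then read $y_i$ in constant time, and the amortized cost becomes $O(1+\bar c)$.

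The proofs of Theorems 1 and 2 never use the values of the non-zero entries of $A$. They hold unchanged for weighted rows with at most $k$ non-zero entries, provided that arithmetic on weights takes constant time.

## 5 Conclusion

A flip of bit $j$ can affect only $c_j$ rows, and each of them can be tested in time $O(k)$. These two facts imply the amortized bound of [6] with a factor of $\lg m$ to spare. Retesting aggregated rows from the root downward gives the composite tree algorithm and its original bound.

### 5.1 Future Work

Our comparison concerns the proved bounds. On a particular input, the tree algorithm may stop near the root while Flip scans a long column. It would be useful to identify natural families of dictionaries and queries on which this pruning repays the cost of the additional levels.
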